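# PartitionKV: Optimal Expansion Budgets for Clustered KV Caches via Relative Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Query-adaptive compression methods such as RefineKV split the key–value (KV) cache into clusters, expand a few clusters for each query, and replace the others by their means. We ask how many clusters must be expanded when the clustering is the best possible. With $m$ clusters, a small expanded fraction $\mu$, and key dimension $d\ge4$, we show that the optimal worst-case error in the attention weights is
$$\min\{1,\;m^{-1/d}\mu^{-\lfloor d/2\rfloor/d}\}$$
up to a factor polynomial in $d$, with no restriction on key or query norms. The upper bound combines a partition theorem with a one-sided risk score that certifies its own error. The lower bound holds for every clustering, even with oracle selection. We also determine the value of hierarchy: with $L$ levels and $N$ tokens, the optimal number of reads at a small constant error is $\Theta(N^{1/(1+h^{-1}+\dots+h^{-L})})$, where $h=\lfloor d/2\rfloor$.

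## 1 Introduction

Reading the KV cache is a dominant cost of long-context decoding. Lian, Zhai and Liu (2026) observe that individual queries use small but different parts of the cache. Their method, RefineKV, keeps the whole cache and groups it into clusters. For each query, it expands the clusters whose *importance* and *distortion* jointly produce a high risk score.

Their error bound holds for any clustering, but it does not say whether a few expansions ever suffice. Their own measurements show that, with deployable summaries, it exceeds the trivial bound on more than 99% of heads. The cause could be the summaries, the score, the contiguous clusters, or the paradigm itself. This leads to our question: *if the cache is clustered as well as possible before the queries arrive, how many clusters must a query expand?*

We answer it by viewing a query as a family of parallel hyperplanes, one for each logit level. A cluster causes error when it straddles a level that carries attention mass. We construct a partition in which, at every level, the straddling tokens are few *relative to the tokens above that level*. This property does not depend on the scale of the query, so it controls attention at every temperature.

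The resulting method, PartitionKV, reaches error $\varepsilon$ with $O_d(m^{1-1/h}\varepsilon^{-d/h})$ expansions for $d\ge4$. We prove that both exponents are optimal. In dimensions two and three, polylogarithmically many expansions suffice at constant error. Finally, we determine the optimal cost at every fixed depth of hierarchical clustering, an extension that Lian et al. leave open.

## 2 Motivation: From a Given Clustering to the Best Clustering

Consider one head with keys $k_1,\dots,k_N\in\mathbb R^d$, where $d\ge2$, and put $h=\lfloor d/2\rfloor$. We absorb the factor $1/\sqrt d$ into the query and write
$$s_i=q^\top k_i,\qquad Z=\sum_ie^{s_i},\qquad \alpha_i=e^{s_i}/Z.$$

Let $\mathcal C$ be a partition of the tokens, and let $s_C$ be the mean logit of cluster $C$. Given an expansion set $S\subseteq\mathcal C$, replace $s_i$ by $s_C$ in every unexpanded cluster and call the resulting softmax $\hat\alpha$. The output computed from mean keys and mean values is then $\hat o=\sum_i\hat\alpha_iv_i$. Hence
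$$\sup_{\|v_i\|_2\le1}\|o-\hat o\|_2=\|\alpha-\hat\alpha\|_1 .$$
We call this quantity the *error*. It is the best possible guarantee for an analysis that, like that of RefineKV, uses values only through a norm bound.

For $N=mB$ and a budget of $K$ clusters, define
$$E_d(m,B,K)=\sup_{\text{keys}}\ \min_{\mathcal C}\ \sup_{q\in\mathbb R^d}\ \min_{|S|\le K}\ \|\alpha-\hat\alpha\|_1,$$
where $\mathcal C$ ranges over partitions into $m$ clusters of size $B$. The clustering is chosen before the query, and the expansion set after it.

*Is it enough to make the clusters small in diameter?* It is not, because scaling the query makes any positive logit spread arbitrarily large. We need a property that is invariant under scaling.

## 3 Deciding What to Cluster: From Attention Error to Crossing Numbers

### 3.1 A One-Sided Risk Score

Suppose the summary of $C$ yields an interval $[\ell_C,u_C]$ containing its logits. Put $\hat Z=\sum_C|C|e^{s_C}$ and $\hat p_C=|C|e^{s_C}/\hat Z$, and define
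$$R_C^+=\underbrace{\hat p_C}_{\text{importance}}\cdot\underbrace{\big(e^{u_C-s_C}-1\big)}_{\text{upward distortion}} .$$
This keeps the two factors identified by Lian et al., but charges only for deviations above the mean.

**Lemma 1 (Certificate).** For every expansion set $S$,
$$\|\alpha-\hat\alpha\|_1\le\frac2Z\sum_{C\notin S}|C|\,(e^{u_C}-e^{s_C})\le2\sum_{C\notin S}R_C^+ .$$

The scores are computed once and remain valid after any set of expansions, so the certificate needs no re-scoring.

### 3.2 Relative Partitions

An affine function $f$ *cuts* a set if it takes both a positive and a negative value there. Let $\nu(f)$ be the fraction of keys at which $f>0$.

Consider a partition into $m$ equal clusters, each contained in a simplex $\Delta_C$ of dimension at most $d$. We call it **$(\mu,\varepsilon)$-relative** if every affine $f$ that vanishes at no key cuts at most
$$\varepsilon m\max\{\nu(f),\mu\}$$
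of the simplices.

Take $[\ell_C,u_C]$ to be the range of $q^\top x$ on $\Delta_C$, and let $\nu(t)$ be the fraction of logits exceeding $t$. Applying the definition to $f(x)=q^\top x-t$ gives
$$\#\{C:\ell_C<t<u_C\}\le\varepsilon m\max\{\nu(t),\mu\}\quad\text{whenever $t$ is not a logit.}\tag{1}$$

**Lemma 2 (From crossings to risk).** Suppose $m$ equal clusters have intervals that contain their logits and satisfy (1), with $0<\mu<1$ and $\varepsilon\le\frac12$. Then some set $S_0$ of at most $2\mu m$ clusters satisfies $\sum_{C\notin S_0}R_C^+\le2\varepsilon$.

### 3.3 Existence

For a sufficiently large absolute constant $c$, put
$$\kappa=\begin{cases}c\,\big(d^5+d^2m^{-1/2}\log N\big),&d\ge4,\\ c\log(2N),&d=2,3.\end{cases}$$

**Theorem 3 (Relative partition theorem).** Let $N=mB$, $0<\mu\le1$, and $\varepsilon=\kappa\,m^{-1/d}\mu^{-h/d}\le1$. Every multiset of $N$ keys in $\mathbb R^d$ has a $(\mu,\varepsilon)$-relative partition into $m$ clusters of size $B$.

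For comparison, the classical partition theorem (Matoušek, 1992a) bounds every crossing number by $O_d(m^{1-1/d})$. This gives only $\varepsilon=O_d(m^{-1/d}\mu^{-1})$. Appendix A proves the three statements of this section.

## 4 PartitionKV: Risk-Guided Access to a Relative Partition

**Pipeline Overview.** Fix a budget $K$. After prefill, we apply Theorem 3 with parameter $K/(2m)$. If the resulting $\varepsilon$ exceeds $\frac12$, we use any partition with enclosing simplices. Each cluster stores its mean key, its mean value, and at most $d+1$ simplex vertices.

**Determining the Expansion Set.** A query obtains $u_C$ from the vertices of $\Delta_C$ and expands the $K$ clusters with the largest $R_C^+$. Lemma 1 then certifies the error from the summaries alone.

**Hierarchical Access.** A *depth-$L$ hierarchy* consists of $L$ nested partitions, with single tokens forming level $L+1$. A query reads every first-level node. It may expand any node it has read, which means reading all of that node's children. A node that is read but not expanded gives all its tokens a common weight. The *cost* is the number of nodes and tokens read.

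## 5 Main Results

### 5.1 Error versus Budget

**Theorem 4 (Upper bound).** Let $1\le K\le m$ and $\mu=K/m$. For every cache and every query, PartitionKV has error at most $6\kappa\,m^{-1/d}\mu^{-h/d}$.

**Theorem 5 (Lower bound).** Let $N\ge2m$ and $0<\mu\le1/(8d)$. There are $N$ keys in $\mathbb R^d$ with the following property. For every partition into at most $m$ clusters of arbitrary sizes, some query satisfies
$$\|\alpha-\hat\alpha\|_1\ge\frac{1}{450\,d^{3/2}}\min\{1,\;m^{-1/d}\mu^{-h/d}\}$$
for every expansion set containing at most $\mu N$ tokens and every vector $\hat\alpha$ that is constant on each unexpanded cluster.

The lower bound covers oracle selection, pruning, and arbitrary query-dependent corrections of cluster masses. Together, the two theorems answer our question.

**Corollary 6.** If $d\ge4$, $B\ge2$, $\log N\le\sqrt m$, and $1\le K\le m/(8d)$, then
$$E_d(m,B,K)=d^{\pm O(1)}\cdot\min\big\{1,\;m^{-1/d}(m/K)^{h/d}\big\}.$$

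**A critical budget.** In fixed dimension $d\ge4$, expansion starts to improve the worst case at $K\asymp m^{1-1/h}$. Below that budget the error stays bounded away from zero. Above it the error decays as $K^{-h/d}$.

**Low dimensions.** For $d=2,3$, the two bounds are of order $K^{-1/d}\log N$ and $K^{-1/d}$. Thus $O((\varepsilon^{-1}\log N)^d)$ expansions suffice. With no expansions, even $N/2$ clusters leave a constant error.

**Knowing the values.** Our error measure chooses the values last. The critical budget does not depend on that convention.

**Proposition 7.** Fix $d$ and $m$, and let $N$ be sufficiently large. There is a cache with fixed values of norm at most one, in dimension $O(hm^{1/h})$, with the following property. For every partition into at most $m$ clusters with mean representatives, some query has $\|o-\hat o\|_2\ge1/(50d)$ whenever at most $Nm^{-1/h}/(64d)$ tokens are expanded.

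### 5.2 Cost versus Depth

**Theorem 8 (Depth hierarchy).** Fix $d\ge4$, $L\ge1$, and $0<\varepsilon\le1/(32hL)$. As $N\to\infty$ through powers of $2^h$, the smallest worst-case cost at which depth-$L$ hierarchies guarantee error $\varepsilon$ is
$$\Theta(N^{\gamma_L}),\qquad\gamma_L=\frac1{1+h^{-1}+\dots+h^{-L}} .$$
The upper bound uses mean representatives and risk-guided selection. The lower bound allows unbalanced trees and oracle selection.

| Key dimension | $\gamma_1$ | $\gamma_2$ | $\gamma_3$ | Limit |
|---|---|---|---|---|
| 4, 5 | 2/3 | 4/7 | 8/15 | 1/2 |
| 6, 7 | 3/4 | 9/13 | 27/40 | 2/3 |
| 8, 9 | 4/5 | 16/21 | 64/85 | 3/4 |

Every additional level gives a polynomial saving, but the exponents never fall below $1-1/h$. Appendix B proves the lower bounds for a single level, and Appendix C proves Theorem 8.

## 6 Related Works

**Cluster-Based Attention.** Quest (Tang et al., 2024) ranks pages by upper logit bounds. Multipole Attention (Hooper et al., 2025) and RefineKV combine exact and averaged clusters. SIEVE (arXiv:2612.40324) chooses clusters using query second moments. LycheeCluster (Li et al., 2026) uses a hierarchy. Mass certificates similar in spirit to Lemma 1 appear in *Can Sparse Attention Prove What It Keeps?* (arXiv:2612.21620). We are not aware of earlier matching bounds on the expansion budget under an optimal clustering.

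**Attention at Arbitrary Temperature.** Query-independent coresets must grow exponentially with the query radius in general (Liberty, Andoni and Kleiner, 2026). In fixed dimension, Gupta et al. (2025) compute attention for $N$ queries in time $\tilde O(N^{2-1/d})$ using halfspace range searching. Huang and Chen (2026) improve this to $\tilde O(N^{2-2/(h+1)})$ using polynomial moments and blocks adapted to the query batch. We do not improve their running time. Our results concern one partition fixed before all queries, with only mean representatives, and our lower bounds are unconditional within this model.

**Low-Crossing Partitions.** The shallow partition theorem (Matoušek, 1992b) has exponent $1-1/h$, but controls only halfspaces containing about one cluster's worth of points. Har-Peled and Sharir (2011) obtain size-sensitive crossing numbers in the plane, and treat each range size separately in higher dimensions. Theorem 3 controls all range sizes with one partition for a given $\mu$. Its proof uses the reweighting method of Welzl (1988), Matoušek's test-set idea, and a shallow-cutting argument built on Clarkson and Shor (1989) and Seidel (1995). The additional step is to weight each halfspace inversely to its size inside a single potential.

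## 7 Limitations and Future Work

**Production dimensions.** At $d=128$ and current context lengths, Theorem 4 is vacuous. Appendix B.3 shows that this is unavoidable in the worst case. With $d=128$, $B=32$, and $N\le2^{29}$, there are caches on which every clustering has error arbitrarily close to $\frac14-\mu$ or larger. A useful guarantee at this scale must therefore assume structure in the cache or the queries.

**The original score.** Our upper bound uses non-contiguous clusters, simplex summaries, and a one-sided score. We do not prove it for RefineKV's boxes or two-sided score.

**Construction.** The partition depends on the budget and is built using $N^{O(d)}$ test functions. We give no practical construction or experiments.

**Other access models.** The lower bounds do not cover overlapping clusterings or summaries that assign different weights within an unexpanded cluster. They also use queries of large norm.

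## 8 Conclusion

We determined the worst-case trade-off between expansion and error for an optimally clustered KV cache, up to a factor polynomial in the dimension for $d\ge4$. A one-pass importance–distortion score attains it on a relative partition. The same construction gives the optimal read exponent at every fixed depth.

## Appendix A: Derivation of the Upper Bound

### A.1 From Crossings to Attention Error

**Proof of Lemma 1.** Let $\hat s_i$ be the mixed logits, and put $Z_S=\sum_ie^{\hat s_i}$. Jensen's inequality gives $\hat Z\le Z_S\le Z$. Therefore $\alpha_i-\hat\alpha_i\le(e^{s_i}-e^{\hat s_i})/Z$. Both vectors sum to one, so
$$\|\alpha-\hat\alpha\|_1=2\sum_i(\alpha_i-\hat\alpha_i)_+\le\frac2Z\sum_{C\notin S}|C|(e^{u_C}-e^{s_C}).$$
The second inequality of the lemma follows from $\hat Z\le Z$. ∎

**Proof of Lemma 2.** Let $t_0=\min\{t:\nu(t)\le\mu\}$ and $S_0=\{C:u_C>t_0\}$. Choose a non-logit $t>t_0$ that is smaller than $u_C$ for every $C\in S_0$. Each cluster in $S_0$ either straddles $t$ or has all its logits above $t$. Thus $|S_0|\le\varepsilon\mu m+\mu m\le2\mu m$.

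Put $I=N\int_{-\infty}^{t_0}e^t\nu(t)\,dt$. For $t<t_0$ we have $\nu(t)>\mu$, so (1) gives
$$\sum_{C\notin S_0}B(e^{u_C}-e^{s_C})\le\sum_{C\notin S_0}B\int_{\ell_C}^{u_C}e^t\,dt\le\varepsilon I .$$

A key with logit above $t$ belongs to a cluster that either straddles $t$ or has $\ell_C\ge t$. Hence $B\,\#\{C:\ell_C\ge t\}\ge(1-\varepsilon)N\nu(t)$ for almost every $t<t_0$. It follows that
$$\hat Z\ge B\sum_Ce^{\ell_C}=B\int_{-\infty}^{\infty}e^t\,\#\{C:\ell_C\ge t\}\,dt\ge(1-\varepsilon)I .$$
Dividing the two estimates gives $\sum_{C\notin S_0}R_C^+\le\varepsilon/(1-\varepsilon)\le2\varepsilon$. ∎

**Proof of Theorem 4.** Let $\varepsilon=\kappa m^{-1/d}(\mu/2)^{-h/d}$. If $\varepsilon>\frac12$, the error is at most $2<4\varepsilon$. Otherwise, Theorem 3 and Lemma 2 give at most $K$ clusters outside which the total risk is at most $2\varepsilon$. Expanding the $K$ largest scores leaves no more risk than this. By Lemma 1, the error is at most $4\varepsilon\le6\kappa m^{-1/d}\mu^{-h/d}$. ∎

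### A.2 Building the Partition

For a finite multiset $P$, let $\nu_P(f)$ be the fraction of its points at which $f>0$. Put $A=500d^{3/2}$.

**Lemma A.1 (Core lemma: one good simplex).** Let finitely many nonconstant affine functions have weights $w_f\ge0$. Suppose $1\le D\le W$ and
$$\sum_fw_f\le W,\qquad\sum_fw_f\nu_P(f)\le D .$$
Then some simplex contains at least $|P|/(A^dW^hD^{d-h})$ points of $P$ in its relative interior, and is cut by functions of total weight at most $4d(d+1)$.

**Proof of Theorem 3.** Write $\varepsilon_0=m^{-1/d}\mu^{-h/d}$. Since $\kappa\ge A$, we have $\varepsilon_0\le1/A$. In particular $\mu\ge m^{-1/h}$, and so
$$\varepsilon_0\mu m\ge m^{1-1/h}.\tag{2}$$

*Test functions.* Let $X$ consist of the keys and $d+1$ affinely independent points. For each hyperplane spanned by $X$, put two defining affine functions of opposite signs into a family $\mathcal F$. Then $|\mathcal F|\le2(N+d+1)^d$. For $f\in\mathcal F$, set
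$$\beta_f=\frac{\mu}{\max\{\nu(f),\mu\}}\in(0,1].$$

*Reweighting.* We construct the clusters one at a time. Let $\operatorname{cr}(f)$ count the simplices constructed so far that $f$ cuts, and define
$$\Phi=\sum_{f\in\mathcal F}2^{\beta_f\operatorname{cr}(f)},\qquad\pi_f=2^{\beta_f\operatorname{cr}(f)}/\Phi .$$
Suppose the remaining keys $P$ number $jB$. Put $x=j/m$ and
$$W=A^{-1}j^{1/d}(x/\mu)^{1-h/d},\qquad D=W\min\{1,\mu/x\},\qquad w_f=W\pi_f\beta_f .$$
Since $\nu_P(f)\le\min\{1,\nu(f)/x\}$, we have $\sum_f w_f\le W$ and $\sum_f w_f\nu_P(f)\le D$. Moreover,
$$A^dW^hD^{d-h}\le j,\qquad W\mu/x=(A\varepsilon_0)^{-1}x^{(1-h)/d}\ge1 .$$

If $W\ge1$, then $1\le D\le W$. Lemma A.1 gives a simplex with at least $B$ remaining keys in its relative interior, and we take exactly $B$ of them as the next cluster. Since $2^\beta\le1+\beta$ on $[0,1]$, the potential grows by a factor of at most
$$1+\sum_{f\text{ cuts the simplex}}\pi_f\beta_f\le\exp\big(4d(d+1)/W\big).$$

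If $W<1$, take any $B$ remaining keys and any simplex containing them in its interior. The potential at most doubles, so the same growth bound holds.

Now $1/W=A\varepsilon_0\mu\,x^{-1+(h-1)/d}$. Define
$$\Sigma=\frac1m\sum_{j=1}^m(j/m)^{-1+(h-1)/d}.$$
For $d\ge4$ we have $\Sigma\le d/(h-1)\le5$, and for $d=2,3$ we have $\Sigma\le1+\ln m$. At the end of the construction, every $f\in\mathcal F$ satisfies
$$\beta_f\operatorname{cr}(f)\le\log_2\Phi\le\log_2|\mathcal F|+6d(d+1)A\Sigma\,\varepsilon_0\mu m .$$
By (2) and the choice of $\kappa$, this implies
$$\operatorname{cr}(f)\le\frac{\varepsilon m}{d+1}\max\{\nu(f),\mu\}.\tag{3}$$

*Arbitrary affine functions.* Let $f$ vanish at no key. For each $z\in X$, choose a sign $\sigma_z$ with $\sigma_zf(z)\ge0$. The affine functions $g$ with $\sigma_zg(z)\ge0$ for all $z\in X$ form a pointed polyhedral cone in $\mathbb R^{d+1}$. Each extreme ray is generated by a member of $\mathcal F$.

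By Carathéodory's theorem, $f$ is a positive combination of at most $d+1$ such members $f_i$. Their signs on the keys weakly agree with those of $f$, so $\nu(f_i)\le\nu(f)$.

Suppose no $f_i$ cuts $\Delta_C$, and let $z$ be a key of $C$. Each $\sigma_zf_i$ is nonnegative at the relative interior point $z$ and does not take both signs on $\Delta_C$. It is therefore nonnegative on all of $\Delta_C$. Hence $f$ does not cut $\Delta_C$ either. Summing (3) over the $f_i$ proves the theorem. ∎

### A.3 Proof of Core Lemma

The argument is a version of the shallow cutting lemma that tracks the dependence on $d$. It uses Lemma A.2 below.

*General position.* Split the functions into copies so that every weight is at most one. Fix a bounding simplex containing $P$ in its interior, and describe it by $d+1$ affine inequalities $g\le0$.

Decrease each weighted function by a small constant. Then apply a much smaller generic perturbation and translation to all the functions. This does not increase any $\nu_P(f)$. It also ensures that the arrangement is simple and that no point of $P$ lies on a hyperplane spanned by its vertices. We remove the perturbation at the end.

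*Sampling.* Include each $f$ in a sample $\mathcal S$ independently with probability $w_f$. The sampled hyperplanes divide the bounding simplex into cells.

Fix a generic linear height function and give each cell its standard bottom-vertex triangulation. Each full-dimensional simplex of this triangulation comes from a flag of faces $F_0\subset\dots\subset F_d$, and is spanned by the lowest vertices of those faces. Let $\Delta(\mathcal S,z)$ be the simplex containing $z\in P$.

Deleting a sampled function that vanishes at no vertex of $\Delta(\mathcal S,z)$ leaves this simplex unchanged. Indeed, each face of the flag may grow, but it is unchanged near its lowest vertex. That vertex remains a local minimum and hence a global one. Thus at most $d(d+1)$ single deletions change $\Delta(\mathcal S,z)$.

Let $\mathcal E_f$ be the event that $f$ cuts $\Delta(\mathcal S\setminus\{f\},z)$. It is independent of whether $f$ is sampled. It occurs whenever $f$ cuts $\Delta(\mathcal S,z)$, since such an $f$ is not in $\mathcal S$. The expected weight cutting $\Delta(\mathcal S,z)$ is therefore at most
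$$\sum_fw_f\Pr[\mathcal E_f]=\sum_f\Pr[f\in\mathcal S,\ \mathcal E_f]\le d(d+1).$$
The last step holds because, when $f\in\mathcal S$ and $\mathcal E_f$ occurs, deleting $f$ changes the simplex.

*Counting.* Choose $z$ uniformly from $P$. The expected sample size is at most $W$, and the expected number of sampled functions positive at $z$ is at most $D$. Apply Markov's inequality to these two quantities and to the cutting weight. We obtain a sample with $|\mathcal S|\le4W$ for which at least a quarter of the points $z$ have both of the following properties:

- At most $4D$ sampled functions are positive at $z$.
- The weight cutting $\Delta(\mathcal S,z)$ is at most $4d(d+1)$.

At every vertex of a cell containing such a point, at most $4D$ functions are positive. Lemma A.2, with $n\le4W+d+1$, bounds the number of these vertices by
$$2e^42^d(d+6)^hW^hD^{d-h}.$$
Each vertex begins at most $2^dd!$ flags. One simplex therefore contains at least
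$$\frac{|P|}{8e^44^dd!\,(d+6)^hW^hD^{d-h}}$$
of the good points.

*Removing the perturbation.* Let the perturbation tend to zero. Pass to a subsequence along which the selected points are fixed and the $d+1$ vertices converge. If an original function cuts the limiting convex hull, its perturbed copies eventually cut the approximating simplices. The weight bound therefore persists.

Every selected point lies in the relative interior of a simplex spanned by some of the limiting vertices. Choosing the best of these simplices loses a factor of at most $2^{d+1}$. Finally, $16e^48^dd!\,(d+6)^h\le A^d$ for $d\ge2$. ∎

### A.4 Proof of Technical Lemma

**Lemma A.2 (Clarkson–Shor bound).** Let $n$ affine functions form a simple arrangement in $\mathbb R^d$, and let $D\ge1$. The number of vertices at which at most $4D$ functions are positive is at most $2e^4(2D)^d(1+n/D)^h$.

**Proof.** Keep each function independently with probability $p=1-e^{-1/D}\in[1/(2D),1/D]$. Let $\Pi$ be the polyhedron on which all kept functions are nonpositive. Each vertex being counted is a vertex of $\Pi$ with probability at least $e^{-4}p^d$.

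We count the vertices of $\Pi$ by Seidel's argument. At a vertex $v$, expand a fixed generic linear functional in the gradients of the $d$ tight functions. Let $I^+$ and $I^-$ be the sets of functions with positive and negative coefficients.

The point $v$ is the unique maximizer of the functional on the face where $I^-$ is tight. It is the unique minimizer on the face where $I^+$ is tight. Thus either set determines $v$, and one of them has size at most $h$. The expected number of vertices of $\Pi$ is at most
$$2\sum_{i\le h}\binom nip^i\le2(1+n/D)^h .$$
Dividing by $e^{-4}p^d$ proves the claim. ∎

## Appendix B: Derivation of the Lower Bounds

All our lower bounds use one observation. If tokens $i,i'$ share an unexpanded cluster, then for every vector $g$ and scalar $\lambda$,
$$|g(i)-\lambda\hat\alpha_i|+|g(i')-\lambda\hat\alpha_{i'}|\ge|g(i)-g(i')|.\tag{4}$$

### B.1 Proof of Theorem 5

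*Labels.* Put
$$r=\lfloor1/(8d\mu)\rfloor,\qquad t=\lceil(4m/r^h)^{1/d}\rceil,\qquad Y=\{0,1/t,\dots,(t-1)/t\}.$$
A label consists of a triple $(a_j,y_j^+,y_j^-)\in[r]\times Y^2$ for each $j\in[h]$, together with $y_0\in Y$ if $d$ is odd. There are $r^ht^d\ge4m$ labels. Distribute them as evenly as possible among the $N$ tokens.

*Keys.* Split the first $2h$ coordinates into $h$ planes. For a small $\eta>0$, a token's key in plane $j$ is
$$\big(a_j+\eta x,\;-a_j^2-2a_j\eta x+\eta y\big),\qquad x=y_j^+-y_j^-,\quad y=\tfrac12(y_j^++y_j^-).$$
If $d$ is odd, its last coordinate is $y_0$.

*Queries.* For $j\in[h]$, $b\in[r]$, and either sign, use the query equal to $\eta^{-1}(2b\pm\frac12,1)$ in plane $j$ and zero elsewhere. Put $\delta=a_j-b$. Up to a constant common to all tokens, the logit is
$$-\eta^{-1}(\delta^2\mp\delta/2)+(-2\delta\pm\tfrac12)x+y .$$
This equals $y_j^\pm$ when $\delta=0$, and tends to $-\infty$ as $\eta\to0$ otherwise. The attention weights therefore converge to $g_q/Z_q$, where
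$$g_q=\mathbf 1[a_j=b]\,e^{y_j^\pm},\qquad Z_q=\sum_ig_q(i).$$

Discard queries with $Z_q=0$. If $d$ is odd, add the last coordinate vector as a query, with $g_q=e^{y_0}$. There are at most $dr$ queries. Each token receives nonzero weight from exactly $d$ of them, so $\sum_qZ_q\le edN$. Fix $\eta$ so that every attention vector is within $1/(400dt)$ of its limit in $\ell_1$.

*Pairing.* Take any partition into at most $m$ clusters. Inside each cluster, repeatedly pair tokens with different labels. The tokens left over in a cluster share one label, so there are at most $N/(4m)+1$ of them. In total at most $N/4+m\le3N/4$ tokens remain, which gives at least $N/8$ pairs.

Assign to each pair $\{i,i'\}$ a *witness* query with $|g_q(i)-g_q(i')|\ge1/t$. One exists because the labels differ.

Now let every query choose an admissible expansion set and a vector $\hat\alpha_q$. A query expands at most $\mu N/2$ pairs. Hence at most $dr\mu N/2\le N/16$ pairs are expanded by their own witness. Applying (4) to the other pairs gives
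$$\sum_q\|g_q-Z_q\hat\alpha_q\|_1\ge\frac N{16t}.$$
Some query therefore has error at least
$$\frac1{16edt}-\frac1{400dt}\ge\frac1{50dt}.$$
Since the choices were arbitrary, some query has this error under all of its admissible choices.

Finally, $r\ge1/(16d\mu)$ gives $t\le1+8\sqrt d\,m^{1/d}\mu^{h/d}$, which yields the stated bound. ∎

### B.2 Proof of Proposition 7

Let $r=\lceil(4m)^{1/h}\rceil\le8m^{1/h}$ and $n=N-hr\ge N/2$. Create $n$ *ordinary* tokens with value zero and evenly distributed labels $a\in[r]^h$. Their keys are $(a_j,-a_j^2)$ in plane $j$.

For each $(j,b)$, let $n_{j,b}>0$ count the ordinary tokens with $a_j=b$. Add one *marker* token whose key is $(b,-b^2+\eta\ln(3n_{j,b}))$ in plane $j$ and zero elsewhere. Give the markers orthonormal values.

Query $(j,b)$ equals $\eta^{-1}(2b,1)$ in plane $j$. After a common shift, its marker has logit $\ln(3n_{j,b})$, and its $n_{j,b}$ ordinary tokens have logit zero. All other logits tend to $-\infty$ as $\eta\to0$. The output coordinate belonging to its marker tends to $\frac34$.

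The budget is at most $n/(8hr)$ tokens. Pair the ordinary tokens as in Appendix B.1. At least $n/16$ pairs are left unexpanded by a witness that attends to exactly one member of the pair. Since $\sum_{j,b} n_{j,b}=hn$, some query $(j,b)$ leaves at least $n_{j,b}/(16h)$ of its attended tokens in unexpanded clusters that also contain an unattended token.

If this query's marker lies in an unexpanded cluster of size at least two, its approximate weight is at most $\frac12$. The error is then at least $\frac14-o(1)$.

Otherwise, the marker keeps its exact unnormalized weight, while the mean logits of those mixed clusters tend to $-\infty$. Its approximate weight is at least
$$\frac3{4-1/(16h)}-o(1)\ge\frac34+\frac3{256h}-o(1).$$
There are finitely many partitions and expansion sets. One sufficiently small $\eta$ therefore gives error at least $1/(100h)\ge1/(50d)$ in every case. ∎

### B.3 Dimension 128

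The second-order Reed–Muller code of length $128$ has $2^{29}$ words and minimum distance $32$. Use $N$ distinct codewords as sign-vector keys, and use the $256$ queries $\pm\eta^{-1}e_j$. As $\eta\to0$, each $g_q$ is the indicator of one sign in one coordinate, and $\sum_qZ_q=128N$. Queries with $Z_q=0$ are again discarded.

Split every cluster of size $32$ into pairs. Each of the $N/2$ pairs has at least $64$ witnesses, and each query expands at most $\mu N/2$ pairs. By (4), some query has error at least
$$\frac{32N-128\mu N}{128N}-o(1)=\frac14-\mu-o(1).$$

## Appendix C: Proof of the Depth Hierarchy

Write $\theta=1/h$ and $\gamma=\gamma_L$. Implied constants may depend on $d$, $L$, and $\varepsilon$.

### C.1 Upper Bound

Put $m_0=1$. For $1\le j\le L+1$, let $m_j$ be the largest power of two not exceeding $N^{\gamma(1+\theta+\dots+\theta^{j-1})}$. Then $m_{L+1}=N$ and $m_{j+1}m_j^{-\theta}=O(N^\gamma)$. Each branching factor $b_j=m_j/m_{j-1}$ is at least $N^{\Omega(1)}$, so $\kappa=O(1)$ in every application of Theorem 3 below.

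Let $\varepsilon'=\varepsilon/(4L)$. Choose a constant $c'$ large enough that Theorem 3 splits each node at level $j-1$ into $b_j$ children forming a $(\mu_j',\varepsilon'/2)$-relative partition, where $\mu_j'=c'b_j^{-\theta}$. For large $N$, each $\mu_j'$ is less than one. Put $\mu_0=1$ and $\mu_j=\mu_1'\cdots\mu_j'=O(m_j^{-\theta})$.

For a given query, define $[\ell_C,u_C]$ as the intersection of the logit ranges of the simplices of $C$ and its ancestors. Fix a non-logit $t$. Let $\chi_j$ be the fraction of level-$j$ intervals that straddle $t$, with $\chi_0=1$.

A straddling node has a straddling parent, and its own simplex is cut. Summing the relative crossing bounds over the straddling parents gives
$$\chi_j\le\frac{\varepsilon'}2\big(\nu(t)+\mu_j'\chi_{j-1}\big).$$
By induction, $\chi_j\le\varepsilon'\max\{\nu(t),\mu_j\}$. Lemma 2 therefore applies at every level.

At level $j$, the query expands up to $K_j=\lceil2\mu_jm_j\rceil$ of the nodes it has read, taking the largest values of $|C|(e^{u_C}-e^{s_C})$. The sum of these values over the remaining read nodes is at most the corresponding sum outside the top $K_j$ nodes of the whole level. By Lemma 2 and Jensen's inequality, that sum is at most $2\varepsilon'Z$.

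Apply Lemma 1 to the partition formed by the nodes and tokens at which the query stops. The error is at most $4L\varepsilon'=\varepsilon$. The cost is at most
$$m_1+\sum_{j=1}^LK_j\frac{m_{j+1}}{m_j}=O(N^\gamma).\qquad∎$$

### C.2 Lower Bound

*The cache.* Write $N=2^{hn}$, and index the tokens by $h$-tuples of binary strings of length $n$. For a string $w$, put $a(w)=\sum_iw_i\eta^i$. A token's key in plane $j$ is $(a,-a^2)$, where $a$ encodes its $j$th string.

For a prefix $w'$ of length $p$, use the query $\eta^{-(2p+1)}(2a(w'),1)$ in plane $j$. Up to a common constant, its logits are $-\eta^{-(2p+1)}(a-a(w'))^2$.

Take $\eta\le\frac13$. Strings extending $w'$ satisfy $|a-a(w')|\le2\eta^{p+1}$, and all other strings satisfy $|a-a(w')|\ge\eta^p/2$. As $\eta\to0$, attention therefore becomes uniform on the tokens whose $j$th string extends $w'$. Fix $\eta$ so that every such query is within $\varepsilon$ of its limit.

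At resolution $p$, put $r=2^p$. There are $hr$ queries, and their indicator vectors $g_q$ satisfy $\sum_qZ_q=hN$. The tokens fall into boxes of size $N/r^h$, according to their $h$ prefixes of length $p$.

*Large nodes must be expanded.* Suppose a hierarchy has error at most $\varepsilon$ and cost at most $T$ on every query. A node $C$ of size at least $2N/r^h$ contains at least $|C|/4$ disjoint pairs whose members lie in different boxes.

If no query at this resolution expands $C$, then (4) shows that $C$ contributes at least $|C|/4$ to
$$\sum_q\|g_q-Z_q\hat\alpha_q\|_1\le2\varepsilon hN .$$
On any one level, such nodes therefore contain at most $8\varepsilon hN\le N/(4L)$ tokens.

*Descending the tree.* Put
$$\xi=\frac1{4L+4},\qquad M_1=\frac T\xi,\qquad M_{j+1}=\frac{4hTM_j^\theta}\xi .$$
Assume for contradiction that $M_j\le N/2$ for all $j\le L+1$. We show by induction that at least
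$$\Big(1-j\xi-\frac{j-1}{4L}\Big)N$$
tokens lie in level-$j$ nodes of size at least $N/M_j$.

For $j=1$, there are at most $T$ nodes. Those smaller than $N/M_1$ contain at most $\xi N$ tokens in total.

For the inductive step, choose the smallest $p$ with $2^{ph}\ge2M_j$. Then $p\le n$ and $r=2^p\le4M_j^\theta$. Apart from nodes containing at most $N/(4L)$ tokens in total, every large level-$j$ node is expanded by one of the $hr$ queries at this resolution.

These expanded nodes have at most $hrT$ children altogether. Their children of size less than $N/M_{j+1}$ contain at most $hrTN/M_{j+1}\le\xi N$ tokens. This completes the induction.

At level $L+1$, at least half the tokens would lie in nodes of size at least two. This is impossible, because those nodes are single tokens. Hence $M_j>N/2$ for some $j\le L+1$. The recurrence gives $M_j=O(T^{1+\theta+\dots+\theta^L})$, and therefore $T=\Omega(N^\gamma)$. ∎
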